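# DERIVATIVE ESTIMATION FOR TIME SERIES WITHOUT A DESIGN DENSITY: EXACT UNIFORM RATES FOR A CLASS OF AUTOREGRESSIVE INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function of Hölder order $s>1$ is observed, with sub-Gaussian errors, at $d$ consecutive values of a linear autoregression of order $d$ whose innovations are uniform on a finite set. The characteristic roots are distinct and nonzero and satisfy a separation condition, and the design has dimension $\kappa\le 2s$. The last two requirements hold for binary innovations when all roots have modulus below $1/2$. For every derivative of order less than $s$ we decide whether it is identifiable and, if so, obtain an almost sure uniform rate which is minimax for normal errors. The exponent contains a product with one factor for each differentiation. Local polynomial fitting can miss this rate by a power of the sample size, and can be inconsistent at every bandwidth for a derivative that is estimable at a polynomial rate. A succession of fits at different bandwidths is optimal. For a family of second-order inputs the optimal exponent jumps where the separation condition fails.

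**Keywords.** Local polynomial fitting; derivative estimation; singular design; self-affine sets; minimax lower bounds; uniform strong consistency.

## 1. INTRODUCTION

Consider a stationary input series $\{X_i\}$, its lag vectors $\boldsymbol X_t=(X_{t+1},\dots,X_{t+d})$, and outputs

$$Y_{d+t}=m(\boldsymbol X_t)+\varepsilon_t,\qquad t=1,\dots,n. \tag{1.1}$$

The function $m$ on $R^d$ has smoothness $s$, and we wish to estimate its derivatives of order $\nu$ uniformly. Masry (1996) proved that local polynomial fitting of order $p$ does this at the almost sure rate

$$(\ln n/n)^{(s-\nu)/(2s+d)},\qquad s=p+1, \tag{1.2}$$

which is the optimal rate of Stone (1982), and that one bandwidth serves for all $\nu$. He assumed strong mixing and a density for $\boldsymbol X_0$ that is bounded away from zero on the set of interest. Later uniform results for time series, such as those of Hansen (2008), also assume a density.

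For designs without a density, the known results replace $d$ by the dimension $\kappa$ of the design. For $m$ itself see Bickel and Li (2007), Kpotufe (2011) and Nakada and Imaizumi (2020). Derivatives along a smooth manifold were treated by Aswani, Bickel and Tomlin (2011) and Cheng and Wu (2013); derivatives across it are not identifiable. A fractal design lies between these cases: it may be very thin and still determine all the derivatives. That thinness disturbs fitted derivatives is familiar from the computation of Lyapunov exponents (Brown, Bryant and Abarbanel, 1991). We know of no earlier minimax result for this situation.

This paper determines how much of Masry's theorem survives for the inputs

$$X_j=\phi_1X_{j-1}+\cdots+\phi_dX_{j-d}+e_j, \tag{1.3}$$

where the $e_j$ are independent and uniform on a set of $b\ge2$ real numbers. Such inputs arise when a digital signal passes through a linear channel. They are also among the simplest members of the ARCH family that motivates Masry's paper.

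To describe the results, let $b=2$ and let the characteristic roots satisfy $1/2>\lambda_1>\dots>\lambda_d>0$, with $d\ge 2$. Put $a=\ln\lambda_d/\ln\lambda_1$ and $\kappa=\ln2/\ln(1/\lambda_1)$. A partial derivative of order $1\le\nu<s$ is identifiable on the support of $\boldsymbol X_0$ if and only if $s>a+\nu-1$. Its minimax uniform rate under normal errors is then

$$\Big(\frac{\ln n}{n}\Big)^{(s-\nu)/(2s_\nu+\kappa)},\qquad s_\nu=s\prod_{l=1}^{\nu}\frac{s-l}{s-l+1-a}. \tag{1.4}$$

Local polynomial fitting has the strictly smaller exponent $(s-a\nu)/(2s+\kappa)$, and it is inconsistent if $s\le a\nu$. For instance, take $s=4$ and $X_j=\frac49X_{j-1}-\frac1{27}X_{j-2}\pm1$, so that $a=2$ and $\kappa=\ln2/\ln3$. The exponents are as follows.

| $\nu$ | (1.2) with $\kappa$ for $d$ | Minimax | Local polynomial |
|---|---|---|---|
| 0 | $4/(8+\kappa)$ | $4/(8+\kappa)$ | $4/(8+\kappa)$ |
| 1 | $3/(8+\kappa)$ | $3/(12+\kappa)$ | $2/(8+\kappa)$ |
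| 2 | $2/(8+\kappa)$ | $2/(24+\kappa)$ | inconsistent |
| 3 | $1/(8+\kappa)$ | not identifiable | inconsistent |

The optimal estimator differentiates once, refits at a larger bandwidth, differentiates again, and so on. The lower bound comes from a function that hides each intermediate derivative at its own scale.

Several ingredients have antecedents. Smoothing an undersmoothed first-stage fit is used by Fan and Zhang (1999). Polynomial inequalities on irregular sets are studied by Jonsson and Wallin (1984). Bos and Milman (1995) relate them to interpolation inequalities with exponents of the form $1-a\nu/s$, which correspond here to a single fit. That derivatives on a closed set may have to be recovered by iteration is the idea of Glaeser (1958), developed by Bierstone, Milman and Pawłucki (2003) and Fefferman (2006). The product in (1.4) is the exact statistical cost of such an iteration for the designs (1.3).

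Section 2 describes the design. Section 3 establishes the optimal rates, allowing complex roots and arbitrary directions of differentiation. Section 4 treats local polynomial fitting. Section 5 shows that the threshold $1/2$ above cannot be raised.

## 2. GEOMETRY OF THE DESIGN

Let $\Sigma$ be the set of values of $e_j$, and write

$$\chi(t)=t^d-\phi_1t^{d-1}-\dots-\phi_d=\prod_{i=1}^d(t-\lambda_i).$$

CONDITION 1.

(a) The roots are distinct and $1>\rho=|\lambda_1|\ge\dots\ge|\lambda_d|>0$. The series $\{X_j\}$ is the stationary solution of (1.3).

(b) If two sequences $(\omega_k)_{k\ge0}$ and $(\omega'_k)_{k\ge0}$ in $\Sigma$ have $\omega_0\ne\omega_0'$, then $\sum_k\lambda_i^k(\omega_k-\omega_k')\neq0$ for some $i$ with $|\lambda_i|=\rho$.

Part (b) holds if $b=2$ and $\rho<1/2$, because the first term of the series then outweighs the rest. Define

$$a_i=\frac{\ln|\lambda_i|}{\ln\rho}\ge1,\qquad \kappa=\frac{\ln b}{\ln(1/\rho)}.$$

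For $r>0$ let $r'$ be the largest integer below $r$. The norm $\|f\|_r$ is the maximum of the suprema over $R^d$ of the derivatives of $f$ up to order $r'$ and of the $(r-r')$-Hölder constants of those of order $r'$. For a set $Q$ we write $\|f\|_Q=\sup_Q|f|$.

CONDITION 2.

(a) $m$ belongs to $\mathcal H=\{f\text{ real}:\|f\|_s\le L\}$, where $s>1$ and $L>0$. We write $p$ for the largest integer below $s$.

(b) The errors are independent of $\{X_j\}$, and $E\exp(\sum_t w_t\varepsilon_t)\le\exp(\sigma^2\sum_t w_t^2/2)$ for all finite real sequences $(w_t)$.

By *normal errors* we mean independent $N(0,\sigma^2)$ errors with $\sigma>0$. Positive constants $c,C$ do not depend on $n$, on $m\in\mathcal H$, or on the cell or bandwidth considered.

We first diagonalize the recursion. Write $\chi(t)/(t-\lambda_i)=\sum_{r=1}^dc_{ir}t^{r-1}$ and put $z_i(x)=\sum_rc_{ir}x_r$. These complex linear forms are independent. Let $\partial_1,\dots,\partial_d$ be the dual directional derivatives, so that

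$$\partial_iz_{i'}=I(i=i'),\qquad \partial/\partial x_r=\sum_ic_{ir}\partial_i. \tag{2.1}$$

We use the multi-index notation $z^\alpha$, $\partial^\alpha$ and $\langle\alpha,a\rangle=\sum\alpha_ia_i$, and write $1_i$ for the $i$th unit multi-index.

Equation (1.3) reads $\boldsymbol X_t=\Phi\boldsymbol X_{t-1}+e_{t+d}v_0$, where $\Phi$ is the companion matrix and $v_0=(0,\dots,0,1)$. We have $z_i(\Phi x)=\lambda_iz_i(x)$, so $v_k=\Phi^kv_0$ satisfies $z_i(v_k)=\lambda_i^k$. Therefore

$$\boldsymbol X_t=\pi(e_{t+d},e_{t+d-1},\dots),\qquad \pi(\omega)=\sum_{k\ge0}\omega_kv_k .$$

The range $\Lambda$ of $\pi$ is the compact support of $\boldsymbol X_0$. If $\omega$ and $\omega'$ first differ at index $k$, then $x=\pi(\omega)$ and $x'=\pi(\omega')$ satisfy

$$c\rho^k\le\|x-x'\|\le C\rho^k,\qquad |z_i(x-x')|\le C\rho^{ka_i}. \tag{2.2}$$

The upper bounds are geometric sums. The lower bound follows from Condition 1(b) and compactness. In particular $\pi$ is one-to-one.

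A *cell of level $k$* is the image under $\pi$ of the sequences with prescribed $\omega_0,\dots,\omega_{k-1}$. The $b^k$ cells of level $k$ partition $\Lambda$, and each has probability $b^{-k}=\rho^{k\kappa}$. Such a cell $Q$ equals $T_Q\Lambda$, where $T_Qx=\sum_{l<k}\omega_lv_l+\Phi^kx$. Let $N(Q)$ be the number of $t\le n$ with $\boldsymbol X_t\in Q$.

LEMMA 1. *Let $\Omega_n$ be the event that $\frac12nb^{-k}\le N(Q)\le2nb^{-k}$ for all cells $Q$ of all levels $k$ with $nb^{-k}\ge(\ln n)^3$. If $\pi$ is one-to-one, then $P[\Omega_n]\ge1-n^{-3}$ for large $n$.*

PROOF. Let $k\ge1$. The event $\boldsymbol X_t\in Q$ depends on $k=O(\ln n)$ consecutive innovations. The count over each residue class of $t$ modulo $k$ is therefore binomial, with mean at least $c(\ln n)^2$. By Chernoff's bound it is within a factor 2 of its mean, except with probability $2\exp\{-c(\ln n)^2\}$. There are $O(n\ln n)$ such counts. □

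Call a level $k$ *admissible* if $nb^{-k}\ge(\ln n)^4$.

LEMMA 2. *Let Condition 1 hold and fix $q$. Let $P$ be a complex polynomial of degree at most $q$ and $Q$ a cell of level $k$.*

*(a) We have $\|\partial^\beta P\|_Q\le C\rho^{-k\langle\beta,a\rangle}\|P\|_Q$. The oscillation of $P$ on a subcell of level $k+J$ is at most $C\rho^J\|P\|_Q$. There is a finite set $\Lambda_0\subset\Lambda$, not depending on $P$ or $Q$, such that $\|P\|_Q\le2\max_{T_Q\Lambda_0}|P|$.*

*(b) If $n$ is large and $k$ is admissible, then on $\Omega_n$*

$$\|P\|_Q^2\le\frac C{N(Q)}\sum_{\boldsymbol X_t\in Q}|P(\boldsymbol X_t)|^2 .$$

PROOF. We first show that no nonzero polynomial vanishes on $\Lambda$. Suppose one of exact degree $r\ge1$ does, and let $B$ be the symmetric $r$-linear form of its leading part. Switch between two elements of $\Sigma$ at $r$ distinct positions $k_1,\dots,k_r$, and take the alternating sum of the polynomial over the $2^r$ resulting points. This gives $B(v_{k_1},\dots,v_{k_r})=0$. Any $d$ consecutive vectors $v_k$ form a basis, by Vandermonde's determinant. Letting $k_l$ range over $(l-1)d,\dots,ld-1$ gives $B=0$, a contradiction.

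Hence $\|\cdot\|_\Lambda$ is a norm on the polynomials of degree at most $q$, and it dominates their coefficients. Apply this to $P\circ T_Q$. The first claim of (a) follows from $\partial_i(P\circ T_Q)=\lambda_i^k(\partial_iP)\circ T_Q$. The second follows from the Lipschitz bound for $P\circ T_Q$ and (2.2).

Now fix $J$ so that the oscillation is at most $\frac12\|P\|_Q$. Then $|P|\ge\frac12\|P\|_Q$ throughout some subcell of level $k+J$. So $\Lambda_0$ may consist of one point from each cell of level $J$. On $\Omega_n$ that subcell contains at least $b^{-J}N(Q)/4$ observations, which proves (b). □

We shall use Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4). Suppose that $P_x$, $x\in\Lambda$, are polynomials of degree at most $p$, and that for $|\beta|\le p$ and $x,y\in\Lambda$

$$|\partial^\beta P_x(x)|\le M,\qquad |\partial^\beta(P_x-P_y)(x)|\le M\|x-y\|^{s-|\beta|}. \tag{2.3}$$

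Then there is a function $f$ on $R^d$ with $\|f\|_s\le CM$ whose Taylor polynomial of degree $p$ at each $x\in\Lambda$ is $P_x$. It may be taken real if the $P_x$ are real. By (2.1), the use of $\partial^\beta$ instead of ordinary partial derivatives affects only $C$.

## 3. UNIFORM STRONG CONSISTENCY AND OPTIMAL RATES

### 3.1. *Main results*

Let $|\alpha|=\nu\le p$ and write $\partial^\alpha=\partial_{i_\nu}\cdots\partial_{i_1}$. Define

$$s_\alpha=s\,\min\prod_{l=1}^{\nu}\frac{s-l}{(s-l+1-a_{i_l})_+}\in[s,\infty], \tag{3.1}$$

where the minimum is over the orderings of $i_1,\dots,i_\nu$. It is attained when $a_{i_1}\ge\dots\ge a_{i_\nu}$, because $(u-a)_+(u'-a')_+\ge(u-a')_+(u'-a)_+$ for $u\ge u'$ and $a\ge a'$.

Let $\mathcal D\ne0$ be a real linear combination of partial derivatives of order $\nu$, and expand it by (2.1) as $\mathcal D=\sum_{|\alpha|=\nu}\gamma_\alpha\partial^\alpha$. Put

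$$s_{\mathcal D}=\max_{\gamma_\alpha\neq0}s_\alpha,\qquad r_n=\Big(\frac{\ln n}n\Big)^{(s-\nu)/(2s_{\mathcal D}+\kappa)}.$$

We now define the estimator. Let $\Pi_k$ take values given at $\boldsymbol X_1,\dots,\boldsymbol X_n$ and return, on each cell of level $k$, their least squares polynomial of degree $p$ (zero if it is not unique). Derivatives of such a fit are taken cell by cell. For $s_\alpha<\infty$ use a minimizing order in (3.1), and define $h_0\le h_1\le\dots\le h_\nu$ by

$$h_\nu=\Big(\frac{\ln n}n\Big)^{1/(2s_\alpha+\kappa)},\qquad h_{l-1}^{\,s-l+1-a_{i_l}}=h_l^{\,s-l}. \tag{3.2}$$

Let $k_l$ be the least integer with $\rho^{k_l}\le h_l$, and set

$$\hat m_\alpha=\Pi_{k_\nu}\,\partial_{i_\nu}\Pi_{k_{\nu-1}}\cdots\partial_{i_2}\Pi_{k_1}\,\partial_{i_1}\Pi_{k_0}Y,\qquad \hat m_{\mathcal D}=\operatorname{Re}\sum_{\gamma_\alpha\ne0}\gamma_\alpha\hat m_\alpha .$$

THEOREM 1. *Let Conditions 1 and 2 hold, with $\kappa\le2s$ and $s_{\mathcal D}<\infty$. For large $n$,*

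$$\sup_{m\in\mathcal H}P\big[\|\hat m_{\mathcal D}-\mathcal Dm\|_\Lambda>Cr_n\big]\le n^{-2}.$$

*In particular $\|\hat m_{\mathcal D}-\mathcal Dm\|_\Lambda=O(r_n)$ almost surely.*

The converse rests on the following construction. We use the convention $u^\infty=0$ for $0\le u<1$.

PROPOSITION 1. *Let Condition 1 hold. Let $|\alpha|=\nu\le p$, let $Q_*$ be a cell of level $k_*\ge1$, and put $H=\rho^{k_*}$. There is a complex function $f$ with $\|f\|_s\le C$ such that, on $\Lambda$,*

$$|f|\le CH^{s_\alpha}I_{Q_*},\qquad \partial^\alpha f=H^{s-\nu}I_{Q_*},\qquad \partial^{\alpha'}f=0\quad(|\alpha'|=\nu,\ \alpha'\ne\alpha).$$

THEOREM 2. *Let Conditions 1 and 2 hold.*

*(i) If $s_{\mathcal D}<\infty$ and the errors are normal, then for large $n$ every estimator $\hat g$ satisfies*

$$\sup_{m\in\mathcal H}P\big[\|\hat g-\mathcal Dm\|_\Lambda\ge cr_n\big]\ge\tfrac12 .$$

*(ii) If $s_{\mathcal D}=\infty$, there is an $m\in\mathcal H$ that vanishes on $\Lambda$ while $\mathcal Dm$ is a nonzero constant on $\Lambda$. Thus $\mathcal Dm$ is not identifiable.*

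REMARK 1. If all roots are positive, then no $c_{dr}$ is zero. Every partial derivative of order $\nu$ then contains $\partial_d^\nu$, which has the largest $s_\alpha$, and we obtain (1.4). In general $\partial/\partial x_d=\sum_i\partial_i$. So under the conditions of Theorem 1, the rate (1.2) with $\kappa$ in place of $d$ is attainable for all derivatives if and only if all roots have the same modulus.

REMARK 2. The rate $r_n$ can be attained without knowing (1.3). At each point $x$ of a grid of mesh $n^{-1/(s-p)}$, use the estimate $\sum W_tY_{d+t}$ whose weights minimize

$$\sup_{\|f\|_s\le1}\Big|\sum W_tf(\boldsymbol X_t)-\mathcal Df(x)\Big|+\Big(\ln n\sum W_t^2\Big)^{1/2},$$

in the manner of Donoho (1994). Elsewhere use the nearest grid point. The proof of Theorem 1 shows that on $\Omega_n$ the minimum is $O(r_n)$ at every grid point adjacent to $\Lambda$. A union bound over these polynomially many points gives the claim.

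REMARK 3. The input (1.3) is not strongly mixing under Condition 1, since $\boldsymbol X_t$ determines all past innovations (compare Andrews, 1984). This is not the cause of the new rates. Modify the series as follows: at each time, with probability $1/2$, replace the state by an independent stationary draw and output a fixed large value $M_0$. The result is geometrically strongly mixing, and its lag vectors not containing $M_0$ have the same law as before. If the other lag vectors are discarded, Lemma 1 holds with $2^{-d}n$ in place of $n$, using residue classes modulo $k+d$. Theorems 1–3 then hold with the same proofs. In Theorem 2 one multiplies the hypotheses by a fixed cutoff equal to one near $\Lambda$, so that the discarded observations carry no information.

### 3.2. *Proofs*

PROOF OF THEOREM 1. It suffices to bound the error of each $\hat m_\alpha$ by $Ch_\nu^{s-\nu}$. By (3.1) and (3.2),

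$$h_0^s=h_\nu^{s_\alpha},\qquad \prod_{l=1}^\nu h_{l-1}^{-a_{i_l}}=\frac{h_\nu^{s-\nu}}{h_0^s}. \tag{3.3}$$

Since $\kappa\le 2s$, we have $nh_0^\kappa\ge nh_0^{2s}=h_\nu^{-\kappa}\ln n$, so all the levels $k_l$ are admissible. We condition on the inputs and work on $\Omega_n$, where $\hat m_\alpha$ is linear in $Y$.

Consider first the bias. Let $g_0=\bar g_0=m$, and put

$$g_l=\partial_{i_l}g_{l-1},\qquad \bar g_l=\partial_{i_l}\Pi_{k_{l-1}}\bar g_{l-1}.$$

We show by induction that $\|\bar g_l-g_l\|_\Lambda\le Ch_l^{s-l}$. Assume this for $l$. Let $Q$ be a cell of level $k_l$, and let $P$ be the Taylor polynomial of $g_l$, of degree $p-l$, at a point of $Q$. Since $\|g_l\|_{s-l}\le C$, both $g_l-P$ and $\bar g_l-P$ are bounded on $Q$ by $Ch_l^{s-l}$. Least squares is an orthogonal projection that reproduces $P$, so Lemma 2(b) gives

$$\|\Pi_{k_l}\bar g_l-P\|_Q\le Ch_l^{s-l}. \tag{3.4}$$

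If $l<\nu$, Lemma 2(a) and Taylor's theorem now give

$$\|\bar g_{l+1}-g_{l+1}\|_Q\le Ch_l^{s-l-a_{i_{l+1}}}+Ch_l^{s-l-1}\le Ch_{l+1}^{s-l-1},$$

where we used $a_{i_{l+1}}\ge1$ and (3.2). This completes the induction. With $l=\nu$, (3.4) bounds the bias by $Ch_\nu^{s-\nu}$.

Next consider the stochastic term. On a cell $Q$ of level $k_\nu$ it is a polynomial $\sum_tW_t(x)\varepsilon_t$. Regard $\partial_i\Pi_k$ as a map on vectors of values at the design points. By Lemma 2, applied on each cell, its Euclidean operator norm is at most $C\rho^{-ka_i}$. By Lemma 2(b), the functional $y\mapsto(\Pi_{k_\nu}y)(x)$ has norm at most $CN(Q)^{-1/2}$ for $x\in Q$. Hence, by (3.3),

$$\Big(\sum_t|W_t(x)|^2\Big)^{1/2}\le\frac{Ch_\nu^{s-\nu-s_\alpha}}{(nh_\nu^\kappa)^{1/2}}=\frac{Ch_\nu^{s-\nu}}{(\ln n)^{1/2}} .$$

Apply Condition 2(b) to the real and imaginary parts. For a large enough $C$, the stochastic term at a given $x$ exceeds $Ch_\nu^{s-\nu}$ with probability at most $n^{-4}$. By Lemma 2(a) it suffices to control it at the $O(n)$ points of the sets $T_Q\Lambda_0$. Lemma 1 and the Borel–Cantelli lemma finish the proof. □

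PROOF OF PROPOSITION 1. Multi-indices are ordered componentwise. For a given $\beta<\alpha$, the index $i$ ranges over those with $\beta+1_i\le\alpha$.

*Step 1: the scales.* Put $h_\alpha=H$ and define, by downward recursion,

$$h_\beta=\max_i\,h_{\beta+1_i}^{(s-|\beta|-1)/(s-|\beta|-a_i)_+},\qquad\beta<\alpha .$$

All the exponents are at least one, so $0\le h_\beta\le H$. Unwinding the recursion and using (3.1) gives $h_{\boldsymbol 0}^s=H^{s_\alpha}$. For $0<h\le1$ let

$$\psi_\beta(h)=\max(h,h_\beta)^{s-|\beta|}.$$

These functions are nondecreasing, and

$$h^{a_i}\psi_{\beta+1_i}(h)\le\psi_\beta(h). \tag{3.5}$$

To see this, put $\tau=s-|\beta|-a_i$. It is enough to show that $\psi_{\beta+1_i}(h)\le\max(h,h_\beta)^\tau$. If $\tau\le0$, the right-hand side is at least one. If $\tau>0$, then $h^{s-|\beta|-1}\le h^\tau$ because $a_i\ge1$, and $h_{\beta+1_i}^{s-|\beta|-1}\le h_\beta^\tau$ by the definition of $h_\beta$.

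*Step 2: a polynomial for each cell.* Choose a point $x_Q$ in every cell $Q$, and let $Q^-$ denote the cell one level up that contains $Q$. Set $P_Q=0$ unless $Q\subset Q_*$, and set

$$P_{Q_*}(x)=H^{s-\nu}z^\alpha(x-x_{Q_*})/\alpha! .$$

For $Q\subset Q_*$ of level $k>k_*$, expand $P_{Q^-}$ in the monomials $z^\beta(x-x_Q)$, $\beta\le\alpha$. Obtain $P_Q$ by deleting the terms with $\beta<\alpha$ and $\rho^k\ge h_\beta$.

For $Q\subset Q_*$ of level $k\ge k_*$, write $u_\beta(Q)=\partial^\beta P_Q(x_Q)$. Then $u_\alpha(Q)=H^{s-\nu}$, and for $\beta<\alpha$

$$u_\beta(Q)=0\ \text{ if }\rho^k\ge h_\beta,\qquad u_\beta(Q)=\partial^\beta P_{Q^-}(x_Q)\ \text{ if }\rho^k<h_\beta. \tag{3.6}$$

*Step 3: the size of the polynomials.* We claim that for all these cells and all $\beta\le\alpha$,

$$\|\partial^\beta P_Q\|_Q\le C\psi_\beta(\rho^k). \tag{3.7}$$

This is clear for $\beta=\alpha$. Let $\beta<\alpha$, and assume the claim at all levels for every $\beta'$ with $\beta<\beta'\le\alpha$. For $x\in Q$, Taylor's formula, (2.2) and repeated use of (3.5) give

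$$|\partial^\beta P_Q(x)-u_\beta(Q)|\le C\sum_{\beta<\beta'\le\alpha}\psi_{\beta'}(\rho^k)\rho^{k\langle\beta'-\beta,a\rangle}\le C\sum_i\rho^{ka_i}\psi_{\beta+1_i}(\rho^k). \tag{3.8}$$

The right-hand side is at most $C\psi_\beta(\rho^k)$, so it remains to bound $u_\beta(Q)$.

If $\rho^k\ge h_\beta$, it is zero. Otherwise let $k'\ge k_*$ be the last level with $\rho^{k'}\ge h_\beta$. The ancestor of $Q$ at level $k'$ has $u_\beta=0$. Sum (3.8) over the ancestors of levels $k',\dots,k-1$, using (3.6). By monotonicity and (3.5),

$$|u_\beta(Q)|\le C\sum_i\psi_{\beta+1_i}(\rho^{k'})\sum_{l\ge k'}\rho^{la_i}\le C\psi_\beta(\rho^{k'})\le Ch_\beta^{s-|\beta|}.$$

This proves (3.7).

*Step 4: extension.* Put $R_Q=P_Q-P_{Q^-}$. For every cell of level $k\ge1$ and every $|\beta|\le p$,

$$|\partial^\beta R_Q(x_Q)|\le C\rho^{k(s-|\beta|)}. \tag{3.9}$$

For $Q_*$, and for cells not contained in it, this is immediate. For the other cells a term is deleted only when $\rho^k\ge h_\beta$, and then (3.7) for $Q^-$ gives (3.9).

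Let $Q_k(x)$ be the cell of level $k$ containing $x\in\Lambda$. By (3.9) the limit $P_x=\lim_kP_{Q_k(x)}$ exists. For $y\in Q_k(x)$, expanding each $R_{Q_l(x)}$, $l>k$, about its own base point gives

$$|\partial^\beta(P_x-P_{Q_k(x)})(y)|\le C\sum_{l>k}\sum_{r=|\beta|}^p\rho^{l(s-r)}\rho^{k(r-|\beta|)}\le C\rho^{k(s-|\beta|)}. \tag{3.10}$$

The series converge because $p<s$. Taking $k=0$ gives the first inequality in (2.3). For the second, take $k$ to be the last level at which $x$ and $y$ share a cell, apply (3.10) to both $P_x$ and $P_y$, and use (2.2).

Let $f$ be the Whitney extension. On $\Lambda\setminus Q_*$ we have $P_x=0$. On $Q_*$ the part of $P_x$ of degree $\nu$ is $H^{s-\nu}z^\alpha/\alpha!$, and (3.7) gives

$$|f(x)|\le C\lim_k\psi_{\boldsymbol 0}(\rho^k)=Ch_{\boldsymbol 0}^s=CH^{s_\alpha}.\qquad □$$

PROOF OF THEOREM 2. Choose $\alpha$ with $\gamma_\alpha\ne0$ and $s_\alpha=s_{\mathcal D}$. For each cell $Q$ of level $k$, let $f_Q$ be given by Proposition 1, with $H=\rho^k$, and put $m_Q=\eta\operatorname{Re}(f_Q/\gamma_\alpha)$. For a small constant $\eta>0$ we have $m_Q\in\mathcal H$. Since $\mathcal D$ is real,

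$$\mathcal Dm_Q=\eta H^{s-\nu}I_Q\quad\text{on }\Lambda. \tag{3.11}$$

If $s_{\mathcal D}=\infty$, each $m_Q$ vanishes on $\Lambda$. Their average over the cells of level one proves (ii).

For (i), choose $k$ so that $H\asymp(\ln n/n)^{1/(2s_{\mathcal D}+\kappa)}$. The law of the inputs does not depend on $m$. The Kullback–Leibler divergence of the data under $m_Q$ from the data under $m=0$ is therefore

$$\frac n{2\sigma^2}E\,m_Q^2(\boldsymbol X_0)\le C\eta^2nH^{2s_{\mathcal D}+\kappa}\le C\eta^2\ln n .$$

There are $b^k\ge n^c$ hypotheses. By Fano's inequality, any rule for identifying $Q$ has average error probability at least $1-(C\eta^2\ln n+\ln2)/(c\ln n)$. This exceeds $1/2$ for small $\eta$ and large $n$. By (3.11) the functions $\mathcal Dm_Q$ are at mutual uniform distance $\eta H^{s-\nu}\asymp r_n$ on $\Lambda$, and (i) follows. □

## 4. THE RATE OF LOCAL POLYNOMIAL FITTING

### 4.1. *Main result*

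CONDITION 3. The kernel $K\ge0$ is Lipschitz with compact support, and $K(0)>0$.

Fix a degree $q\ge\nu$. Let $\hat P_x$ minimize

$$\sum_t\{Y_{d+t}-P(\boldsymbol X_t)\}^2K\Big(\frac{\boldsymbol X_t-x}h\Big)$$

over polynomials $P$ of degree at most $q$. The estimator studied by Masry (1996) is $\tilde m_h(x)=(\mathcal D\hat P_x)(x)$. Its error is counted as infinite if the minimizer is not unique. Put

$$A=\max_{\gamma_\alpha\ne0}\langle\alpha,a\rangle\ge\nu .$$

THEOREM 3. *Let Conditions 1–3 hold.*

*(i) If $q\ge p$ and $h=(\ln n/n)^{1/(2s+\kappa)}$, then $\|\tilde m_h-\mathcal Dm\|_\Lambda=O(h^{s-A})$ almost surely.*

*(ii) Let $\nu\ge1$, let the errors be normal, and fix any $x_0\in\Lambda$. There are functions $m_n\in\mathcal H$ such that, for large $n$ and $m=m_n$,*

$$\inf_{h>0}P\big[|\tilde m_h(x_0)-\mathcal Dm(x_0)|\ge cn^{-(s-A)_+/(2s+\kappa)}\big]\ge\tfrac13 .$$

*If $s\le A$, the function $m_n$ can be chosen independently of $n$. The estimator is then inconsistent for every bandwidth sequence.*

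REMARK 4. Whenever $\nu<A<s$, the exponent in Theorem 3 is strictly smaller than that of $r_n$. Indeed, for $\gamma_\alpha\neq0$,

$$\frac{s-\nu}{s_\alpha}=\prod_{l=1}^\nu\Big(1-\frac{a_{i_l}}{s-l+1}\Big)\ge\prod_{l=1}^\nu\Big(1-\frac{a_{i_l}}{s-a_{i_1}-\dots-a_{i_{l-1}}}\Big)\ge\frac{s-A}s .$$

Together with $\kappa/(s-\nu)<\kappa/(s-A)$, this gives $(2s_{\mathcal D}+\kappa)/(s-\nu)<(2s+\kappa)/(s-A)$.

### 4.2. *Proof*

PROOF OF THEOREM 3. We work on $\Omega_n$. When the fit is unique, $\tilde m_h(x)=\sum W_t(x)Y_{d+t}$. The weights vanish unless $\|\boldsymbol X_t-x\|\le Ch$, and

$$\sum_tW_t(x)P(\boldsymbol X_t)=\mathcal DP(x)\qquad(\deg P\le q). \tag{4.1}$$

Put $h_*=n^{-1/(2s+\kappa)}$ and $\bar h=\min(h,1)$. Suppose that $h\ge h_*$ and $x\in\Lambda$. By (2.2) there are cells $Q'\subset Q$ containing $x$, whose levels $k$ both satisfy $\rho^k\asymp\bar h$, such that $cI_{Q'}\le K\{(\cdot-x)/h\}\le CI_Q$ on $\Lambda$. These levels are admissible. By Lemma 2(b) the fit is unique, and since it is a weighted projection,

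$$\|\hat P_x\|_{Q'}^2\le \frac{C}{N(Q')}\sum_{\boldsymbol X_t\in Q}Y_{d+t}^2$$

for arbitrary responses. Lemma 2(a) and the Cauchy–Schwarz inequality then give

$$\Big(\sum W_t^2\Big)^{1/2}\le C\bar h^{-A}(n\bar h^\kappa)^{-1/2},\qquad\sum|W_t|\le C\bar h^{-A}. \tag{4.2}$$

(i) By (4.1), (4.2) and Taylor's theorem, the bias is $O(h^{s-A})$ uniformly on $\Lambda$. By (4.2) and Condition 2(b), the same bound holds for the stochastic term at any prescribed polynomial number of points, except with probability $n^{-2}$.

In the fixed monomial basis, the matrix of the normal equations has smallest eigenvalue at least $n^{-C}$ for $x\in\Lambda$, by Lemma 2. It is also Lipschitz in $x$ with constant $n^C$. Hence, with a larger $C$, $|W_t(x)-W_t(x')|\le n^C\|x-x'\|$ on $\Lambda$. Since $\max_t|\varepsilon_t|\le n$ eventually, almost surely, a net of polynomial size suffices.

(ii) Choose $\alpha$ with $\gamma_\alpha\ne0$ and $\langle\alpha,a\rangle=A$, and let

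$$P_0(x)=\operatorname{Re}\{z^\alpha(x-x_0)/(\alpha!\,\gamma_\alpha)\}.$$

Then $\mathcal DP_0=1$. If $Q_k$ is the cell of level $k$ containing $x_0$, then $\|P_0\|_{Q_k}\le C\rho^{kA}$ by (2.2).

We imitate $P_0$ by a function whose derivatives vanish on $\Lambda$. If $s>A$, choose $k_*$ with $\rho^{k_*}\asymp h_*$. Otherwise put $k_*=\infty$ and $Q_\infty=\{x_0\}$. Fix $J\ge1$. For $k<k_*$, on each cell of level $k+J$ in $Q_k\setminus Q_{k+1}$, let $g$ be the constant equal to the value of $P_0$ at some point of that cell. Let $g=0$ on $Q_{k_*}$. By Lemma 2(a),

$$\|g-P_0\|_{Q_k}\le C(\rho^{kA+J}+h_*^A), \tag{4.3}$$

with $C$ independent of $J$.

Put $\delta=h_*^{(s-A)_+}$. Suppose that $g(x)\ne g(y)$, and let $k<k_*$ be the largest level with $x,y\in Q_k$. Then $x$ and $y$ lie in different cells of level $k+J$, so

$$|g(x)-g(y)|\le C\rho^{kA}\le C_J\,\delta^{-1}\|x-y\|^s .$$

Apply Whitney's theorem to the constant polynomials $\eta\delta g(x)$, with $\eta=\eta(J)>0$ small. We obtain $m_n\in\mathcal H$ with $m_n=\eta\delta g$ and $\mathcal Dm_n=0$ on $\Lambda$. If $s\le A$, it does not depend on $n$.

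By (4.1)–(4.3), for $h\ge h_*$,

$$\Big|\sum W_t(x_0)g(\boldsymbol X_t)-1\Big|\le C\rho^J+C(h_*/\bar h)^A .$$

Choose $J$ and $C_1\ge 1$ so that this is at most $1/2$ whenever $h\ge C_1h_*$ and $n$ is large. For such $h$ the conditional bias is at least $\eta\delta/2$.

If $h<C_1h_*$ and the fit is unique, the weights are supported on a cell $Q_k$ with $\rho^k\asymp h_*$. By (4.1) and the Cauchy–Schwarz inequality,

$$1\le C\Big(\sum W_t^2\Big)^{1/2}h_*^A(nh_*^\kappa)^{1/2}=C\Big(\sum W_t^2\Big)^{1/2}h_*^{A-s}.$$

The conditional standard deviation is then at least $c\delta$.

In both cases the error is conditionally normal, so its modulus is at least $c\delta$ with conditional probability at least $1/2$. Lemma 1 completes the proof. □

## 5. RATES WITHOUT THE SEPARATION CONDITION

### 5.1. *Main result*

When the cells overlap in the dominant coordinate, the product in (3.1) disappears. We keep the definition of $\kappa$, although it need no longer be the dimension of the design.

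THEOREM 4. *Let $d=2$, $\Sigma=\{-1,1\}$ and $0<\lambda_2<\frac12<\lambda_1<1$, and let Conditions 1(a) and 2 hold. Let $\mathcal D$ be a partial derivative of order $\nu\le p$. With $a=a_2$, put*

$$s'=s+(a-1)\nu,\qquad r=\frac{s-\nu}{2s'+\kappa}.$$

*There is an estimator of $\mathcal Dm$ whose uniform error on $\Lambda$ is $O[\{(\ln n)^2/n\}^{r}]$ almost surely. For normal errors and large $n$, every estimator has uniform error at least $cn^{-r}$ with probability at least $1/4$, for some $m\in\mathcal H$.*

REMARK 5. By (1.4), $s_\nu=s_{\nu-1}\{1+(a-1)/(s-\nu+1-a)\}>s_{\nu-1}+a-1$ whenever $s_\nu$ is finite. Hence $s_\nu>s'$ for $\nu\ge1$. For fixed $\lambda_2$, the minimax exponent of every partial derivative of order $1\le\nu\le p$ therefore jumps upward as $\lambda_1$ crosses $1/2$. We do not determine it at $\lambda_1=1/2$.

### 5.2. *Proof*

PROOF OF THEOREM 4. Since $\lambda_2<1/2$, the map $\pi$ is one-to-one. The cells, Lemma 1 and the upper bounds in (2.2) remain available.

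*Lower bound.* Let $x_0=\pi(1,1,\dots)$ and $H=\lambda_1^k\asymp n^{-1/(2s'+\kappa)}$. Let $\varphi$ be smooth, equal to one near the origin and supported in $\{|z_1|<1,|z_2|<1\}$. Put

$$m_1(x)=\eta H^{s-\nu}z_2(x-x_0)^\nu\varphi\{(x-x_0)/H\}.$$

For small $\eta$ we have $m_1\in\mathcal H$. Since $z_2(x)=x_2-\lambda_1x_1$, we also have $|\mathcal Dm_1(x_0)|\ge c\eta H^{s-\nu}$. If $\omega_l=-1$ for some $l<k$, then $|z_1\{\pi(\omega)-x_0\}|\ge2\lambda_1^l>H$. So on $\Lambda$ the function $m_1$ vanishes outside one cell of level $k$, and $|m_1|\le C\eta H^{s'}$. Its Kullback–Leibler divergence from $m=0$ is at most $C\eta^2$. Pinsker's inequality gives the lower bound when $\eta$ is small.

*Upper bound, Step 1.* Let $\omega$ have independent uniform entries, and put $u=\sum\lambda_1^l\omega_l$ and $v=\sum\lambda_2^l\omega_l$. Write $\operatorname{Ent}$ for entropy and $\mathcal I$ for mutual information. We need the inequality

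$$\operatorname{Ent}(\omega_0,\dots,\omega_{J-1}\mid u)=J\operatorname{Ent}(\omega_0\mid u)\ge J\ln(2\lambda_1). \tag{5.1}$$

It is a consequence of the dimension formula of Feng and Hu (2009); here is a direct proof. The equality is the chain rule. For an independent standard normal $Z$, the chain rule and the Gaussian capacity bound give

$$\sum_{l=1}^G\mathcal I(\omega_0;u+\lambda_1^lZ)=\mathcal I(\omega_0,\dots,\omega_{G-1};u+\lambda_1^GZ)\le G\ln(1/\lambda_1)+C$$

for all $G$. Mutual information is weakly lower semicontinuous, so $\mathcal I(\omega_0;u)\le\ln(1/\lambda_1)$. This proves (5.1).

*Step 2.* Take $G=\lceil\ln n/\ln(1/\lambda_1)\rceil$. Let $\tilde v$ be the series for $v$ truncated to $G$ terms. Let $\tilde u$ be the series for $u$, truncated likewise and rounded down to a multiple of $1/n$. Then $|\tilde u-u|+|\tilde v-v|\le C/n$, and given $u$ there are at most $C$ possible values of $\tilde u$. By (5.1) we can fix $J$, independently of $n$, so that

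$$\operatorname{Ent}(\omega_0,\dots,\omega_{J-1}\mid\tilde u)\ge J\ln(2\lambda_1)-C\ge\ln(p+1)+2 .$$

The entropy of a word of length $J$ is at most $J\ln2$. So there is an event $B$, determined by $\tilde u$ and with $P[B]\ge c$, on which the conditional law of $(\omega_0,\dots,\omega_{J-1})$ has entropy at least $\ln(p+1)+1$. By continuity of entropy, on $B$ at least $p+1$ words have conditional probability at least $c$. Distinct words give values of $\tilde v$ at distance at least $c\lambda_2^J$. By Lagrange interpolation, the matrix $(E[\tilde v^{\,l+l'}\mid\tilde u])_{0\le l,l'\le p}$ therefore has smallest eigenvalue at least $c$ on $B$.

The Bernoulli convolution $u$ has no atoms. Hence the probability that a polynomial in $u$, of degree at most $p$ and with a unit coefficient vector, has modulus below $\eta$ tends to zero with $\eta$, uniformly over such polynomials. It follows that $(E[I_B\tilde u^{\,i+i'}])_{0\le i,i'\le p}$ also has smallest eigenvalue at least $c$ for large $n$.

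Inverting the two matrices gives functions $U_i$ of $\tilde u$ and $V_l$ of $(\tilde u,\tilde v)$, bounded uniformly in $n$, such that for indices between $0$ and $p$

$$E[V_l\tilde v^{\,l'}\mid\tilde u]=I(l=l')I_B,\qquad E[I_BU_i\tilde u^{\,i'}]=I(i=i'). \tag{5.2}$$

*Step 3.* Let $h=\lambda_1^k\asymp\{(\ln n)^2/n\}^{1/(2s'+\kappa)}$ and let $Q$ be a cell of level $k$. In the coordinates $(z_1,z_2)$, the function $F=m\circ T_Q$ has the form $F(u,v)=m(u_Q+hu,v_Q+h^av)$. Estimate its Taylor coefficients $\theta_{il}$ at the origin, $i+l\le p$, by

$$\hat\theta_{il}=\frac{2^k}n\sum_{\boldsymbol X_t\in Q}Y_{d+t}\,(U_iV_l)(\pi^{-1}T_Q^{-1}\boldsymbol X_t).$$

In this sum $m(\boldsymbol X_t)=F(u,v)$, with $u,v$ computed from the sequence $\pi^{-1}T_Q^{-1}\boldsymbol X_t$. Replacing it by $F(\tilde u,\tilde v)$ changes $\hat\theta_{il}$ by $O(2^k/n)=O(h^{2s'})$.

After this replacement the terms not involving the errors are bounded and $(k+G)$-dependent, with second moments $O(2^{-k})$. Apply Bernstein's inequality to each residue class modulo $k+G$, and apply Condition 2(b) and Lemma 1 to the errors. Except with probability $O(n^{-2})$, we obtain for all $Q$

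$$|\hat\theta_{il}-E[U_iV_lF(\tilde u,\tilde v)]|\le C(nh^\kappa)^{-1/2}\ln n\le Ch^{s'} .$$

Taylor's theorem in $v$ gives $F(u,v)=\sum_{l\le p}F_l(u)v^l+O(h^{as})$. Taylor's theorem in $u$ gives $F_l(u)=\sum_{i\le p-l}\theta_{il}u^i+O(h^{al+s-l})$. Since $as\ge s+(a-1)l$, (5.2) yields

$$|\hat\theta_{il}-\theta_{il}|\le C\{h^{s+(a-1)l}+h^{s'}\}. \tag{5.3}$$

For $i+l=\nu$, estimate $\partial_1^i\partial_2^lm$ on $Q$ by the corresponding derivative of the estimated Taylor polynomial. This derivative carries the factor $h^{-i-al}$ and involves only the coefficients $\hat\theta_{i'l'}$ with $l'\ge l$. Since $s'\ge s+(a-1)l$, (5.3) and Taylor's theorem bound the error by

$$Ch^{-i-al}h^{s+(a-1)l}+Ch^{s-\nu}=O(h^{s-\nu}).$$

The result follows from (2.1) and the Borel–Cantelli lemma. □
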